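# Robust block preconditioners for poroelasticity without the Stokes inf-sup condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one implicit time step of the two-field and three-field Biot models with constant coefficients. We construct block diagonal preconditioners from sparse symmetric positive definite problems on single fields. They are proved to be uniformly optimal in all material and discretization parameters, with no stabilization and no inf-sup condition between displacement and pressure. The displacement space need only contain the continuous piecewise linear fields that vanish on the boundary. The flow is discretized by Lagrange, Raviart–Thomas or Brezzi–Douglas–Marini elements of fixed degree, on the same mesh or on any shape-regular refinement. We assume a fixed Lipschitz polytope, a shape-regular simplicial mesh whose vertices lie within a bounded number of edges of an interior vertex, and either positive storage or a drained boundary part. For $P_1$–$RT_0$–$P_0$ we also show that, if the elasticity block is left unchanged, no pressure block of bounded stencil gives uniform well-posedness.

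## 1 Introduction

The Biot model describes a deformable porous solid filled with fluid. Many of its discretizations pair a displacement space and a pressure space that are not stable for the Stokes equations. Examples are $P_1$–$RT_0$–$P_0$, equal-order elements, and schemes whose flow mesh is much finer than the mechanics mesh. At low permeability or small time steps the computed pressure may then oscillate [2], and the usual block preconditioners lose their robustness.

Chen, Hong, Xu and Yang [1] derive preconditioners from uniform well-posedness, following [3]. Their theorems on preconditioners that separate all fields (Theorems 4, 6 and 7 of [1]) assume the Stokes inf-sup condition

$$\sup_{u\in\mathbb U}\frac{(\nabla\cdot u,q)}{\|u\|_1}\gtrsim\|q\|\qquad\forall q\in\mathbb Q.\tag{1}$$

Some of them also assume a Darcy inf-sup condition and a bound on the storage coefficient. The storage bound is absent from [4], and the Darcy condition was removed in [5]. Condition (1) remains one of the minimal stability conditions of [5], and its analogue underlies the total pressure methods [6, 7]. When it fails, the usual remedy is to change the scheme [8]; see also [9] for a stabilized control-volume method.

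There are results that avoid (1). The abstract theories [10, 11] give robust norms for any spaces, but without (1) these norms involve a dense Schur complement. Corollary 2 of [1] needs no Stokes stability, but it leaves displacement and flux coupled in one block. Corollary 4 of [1] asserts the same for a fully decoupled norm. That assertion fails at low permeability (Section 5.3). Augmented elasticity blocks are used in [12, 13] and in the undrained split [14]. We know of no proof that a preconditioner made of sparse single-field problems is robust in all parameters without (1).

This paper gives such a proof, for constant coefficients and under assumptions (H1)–(H4) below.

- Theorem 2, the main result, removes (1) for both formulations. It allows graded meshes and an arbitrary ratio between the mechanics and flow mesh sizes.
- Theorem 3 treats a single quasi-uniform mesh on which the solid can change its volume. One mesh-dependent augmentation then repairs the preconditioners of [1]. For three-field pairs with a spurious pressure mode, its size is optimal.
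- Theorem 4 shows that for $P_1$–$RT_0$–$P_0$ no pressure block of bounded stencil can replace the change in the elasticity block.

These results concern the linear systems. They make no claim about the accuracy of an unstable scheme.

The main step splits the displacement into a part that controls the large scales of the divergence and a remainder that can be penalized locally. This is in the spirit of the Hiptmair–Xu [15] and Cahouet–Chabard [16] preconditioners. The joint use of Bogovskii and Fortin operators bounded in both $L^2$ and $H^1$ comes from [17].

Section 2 fixes the model and the spaces, and Section 3 contains the algebraic theory. Section 4 constructs a local penalty for the divergence. Section 5 derives the preconditioners and compares them with earlier ones.

## 2 The Biot model

After a backward Euler step and the scaling of [1], the displacement $u$, flux $v$ and pressure $p$ satisfy

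$$-\nabla\cdot(2\mu\epsilon(u)+\lambda(\nabla\cdot u)I)-\nabla p=f_u,\qquad \kappa v-\nabla p=f_v,\qquad \nabla\cdot(u+v)-\xi p=f_p .$$

Here $\kappa=\alpha^2/(k\Delta t)$ and $\xi=S/\alpha^2$, where $\alpha$ is the Biot–Willis constant, $k$ the mobility and $S$ the storage coefficient. The solid is clamped on $\Gamma_u$ and the fluid is drained on $\Gamma_p$. The complements of these sets carry traction and no-flow conditions, respectively. We write $\|\cdot\|$ for the $L^2$ norm and assume the following.

**(H1)** $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded connected Lipschitz polytope. The closed sets $\Gamma_u\ne\emptyset$ and $\Gamma_p$ are fixed. The parameters are constants $\mu,\kappa>0$ and $\lambda,\xi\ge0$, with $\xi>0$ if $\Gamma_p=\emptyset$.

**(H2)** $\mathcal T$ is a conforming shape-regular simplicial mesh, and $\Gamma_u$, $\Gamma_p$ are unions of its boundary faces. Every vertex is joined to an interior vertex by at most $m_0$ edges. The flow mesh $\mathcal T_f$ is $\mathcal T$ or any conforming shape-regular refinement of it.

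**(H3)** Let $\mathbb S$ be the continuous piecewise linears on $\mathcal T$, and $\mathbb U_0=(\mathbb S\cap H^1_0)^n$. The displacement space $\mathbb U\subset H^1(\Omega)^n$ is finite dimensional, vanishes on $\Gamma_u$, and contains $\mathbb U_0$.

**(H4)** In the two-field case, $\mathbb Q$ is the Lagrange space of degree $\ell\ge1$ on $\mathcal T_f$, vanishing on $\Gamma_p$. In the three-field case, $\mathbb Q$ is the discontinuous space of degree $\ell\ge0$ on $\mathcal T_f$, and $\mathbb V$ is $RT_\ell$ or $BDM_{\ell+1}$ with zero normal trace outside $\Gamma_p$.

The constants in $\lesssim$ and $\simeq$ depend only on $\Omega,\Gamma_u,\Gamma_p,\ell,m_0$ and the shape regularity of the two meshes. Put $\beta=\max\{\mu,\lambda\}$ and $a(u,w)=2\mu(\epsilon(u),\epsilon(w))+\lambda(\nabla\cdot u,\nabla\cdot w)$. Then

$$\beta\|\nabla\cdot u\|^2\lesssim a(u,u)\lesssim\beta\|\nabla u\|^2.\tag{2}$$

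Let $A_u,A_v,M,B_u,B_v$ be the matrices of $a$, $\kappa(v,v')$, $(p,q)$, $(\nabla\cdot u,q)$ and $(\nabla\cdot v,q)$. The system matrices are

$$S^{II}=\begin{pmatrix}A_u&B_u^T\\B_u&-C\end{pmatrix},\qquad S^{III}=\begin{pmatrix}A_u&&B_u^T\\&A_v&B_v^T\\B_u&B_v&-\xi M\end{pmatrix}.$$

In the two-field case $C$ is the matrix of $\xi(p,q)+\kappa^{-1}(\nabla p,\nabla q)$. In the three-field case we set $C=\xi M+B_vA_v^{-1}B_v^T$. In both cases

$$q^TCq\simeq c(q,q):=\xi\|q\|^2+\kappa^{-1}|q|_f^2,\qquad |q|_f^2:=\sum_{t\in\mathcal T_f}\|\nabla q\|_t^2+\sum_F h_F^{-1}\|[q]\|_F^2 .\tag{3}$$

Here $F$ runs over the faces of $\mathcal T_f$ that are interior or lie on $\Gamma_p$, and $h_F=\operatorname{diam}F$. For mixed elements, (3) is the interior penalty equivalence of [18]. We denote the sparse matrix of $c$ by $C_f$.

Let $\varphi_z\in\mathbb S$ be the hat function of a vertex $z$ and $\omega_z$ its support. Let $h_z$ be the largest diameter of a simplex in $\omega_z$, and set $h=\sum_z h_z\varphi_z$, so that $|\nabla h|\lesssim1$.

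Distances between vertices are counted in edges. A *patch* is the union of the $\omega_z$ over all $z$ within a bounded distance of a given simplex. On a patch, $h$ varies by a bounded factor and the scaled Poincaré inequality holds.

We use four known tools.

- **Hardy's inequality** [19, Theorem 3.2]. If $\Gamma_p\neq\emptyset$ and $d=\operatorname{dist}(\cdot,\Gamma_p)$, then $\|\phi/d\|\lesssim\|\nabla\phi\|$ for Lipschitz $\phi$ vanishing on $\Gamma_p$.
- **Bogovskii's construction** [20, Section III.3]. If $v\in H(\mathrm{div})$ has zero normal trace on $\partial\Omega$, there is $w\in (H_0^1)^n$ with
$$\nabla\cdot w=\nabla\cdot v,\qquad\|w\|\lesssim\|v\|,\qquad\|\nabla w\|\lesssim\|\nabla\cdot v\|.\tag{4}$$
- **Clément interpolation.** There is $I:(H^1_0)^n\to\mathbb U_0$ with $\|Iw\|\lesssim\|w\|$ and $\|\nabla Iw\|+\|(w-Iw)/h\|\lesssim\|\nabla w\|$.
- **Nodal averaging** on $\mathcal T_f$ [21]. For $q\in\mathbb Q$ there is a continuous piecewise polynomial $\tilde q$, vanishing on $\Gamma_p$, with
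$$\|\tilde q\|\lesssim\|q\|,\qquad\|\nabla\tilde q\|+\|(q-\tilde q)/h\|\lesssim|q|_f.\tag{5}$$

## 3 Well-posedness and preconditioning of linear systems

Let $H$ be symmetric positive definite (SPD). A symmetric matrix $\mathcal S$ is *uniformly well-posed under $H$* if $\|\mathcal Sx\|_{H^{-1}}\simeq\|x\|_H$ for all $x$. Equivalently, all eigenvalues of $H^{-1}\mathcal S$ have modulus $\simeq1$. MINRES preconditioned by $H^{-1}$ then converges at a uniform rate [3]. The property is preserved when $H$ is replaced by a spectrally equivalent matrix.

Set $\Sigma=B_uA_u^{-1}B_u^T$. The next two statements are variants of results in [10, 11].

**Theorem 1.** *Let $C\le Y\lesssim C+\Sigma$ and $X=A_u+B_u^TY^{-1}B_u$. Then $S^{II}$ is uniformly well-posed under $\operatorname{diag}(X,Y)$, and $S^{III}$ is uniformly well-posed under $\operatorname{diag}(X,A_v,Y)$.*

*Proof.* The boundedness of $S^{II}$ follows from the definition of $X$ and from $C\le Y$. Let $S^{II}(u,p)=(f,g)$, and put

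$$\mathcal N^2=\|f\|_{X^{-1}}^2+\|g\|^2_{Y^{-1}},\qquad \mathcal E^2=\|u\|_X^2+\|p\|_Y^2.$$

Testing with $(u,-p)$ gives $\|u\|_{A_u}^2+\|p\|_C^2\le\mathcal{NE}$. The second equation gives $\|B_uu\|_{Y^{-1}}\le\mathcal N+\|p\|_C$.

Let $w=X^{-1}f$ and $s=Y^{-1}B_uw$. Then $\|w\|_{A_u}^2+\|s\|_Y^2\le\mathcal N^2$ and $B_u^T(p-s)=A_u(w-u)$. Therefore

$$\|p-s\|_Y^2\lesssim\|p-s\|_C^2+\|w-u\|_{A_u}^2\lesssim\mathcal N^2+\mathcal{NE}.$$

Altogether $\mathcal E^2\lesssim\mathcal N^2+\mathcal{NE}$, so $\mathcal E\lesssim\mathcal N$.

For $S^{III}$, substitute $\hat v=v+A_v^{-1}B_v^Tp$. The quadratic form becomes $\|\hat v\|_{A_v}^2$ plus a form of type $S^{II}$. Since $\|\hat v-v\|_{A_v}\le\|p\|_C\le\|p\|_Y$, the substitution changes the norm by a bounded factor. ∎

**Lemma 1.** *If $S^{III}$ is uniformly well-posed under $\operatorname{diag}(X,Z,Y)$ and $X\ge A_u$, then*

$$B_uX^{-1}B_u^T\lesssim Y\lesssim\Sigma+C,\qquad X\lesssim A_u+B_u^TY^{-1}B_u.$$

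*Proof.* The first inequality follows from boundedness. For $x=(-A_u^{-1}B_u^Tq,-A_v^{-1}B_v^Tq,q)$ we have

$$S^{III}x=(0,0,-(\Sigma+C)q).\tag{6}$$

Thus $\|q\|_Y\lesssim\|(\Sigma+C)q\|_{Y^{-1}}$, and all eigenvalues of $Y^{-1}(\Sigma+C)$ are $\gtrsim1$. For the last inequality, take $x=(u,0,0)$ and use $\|A_uu\|_{X^{-1}}\le\|u\|_{A_u}$. ∎

The choice $Y=C$ in Theorem 1 needs no inf-sup condition, but it makes $X$ dense. Our task is to express $X^{-1}$, up to spectral equivalence, through sparse problems.

## 4 A local penalty for the divergence

### 4.1 A coarse partition of unity

A family $\{\chi_j\}_{j\in\mathcal J}\subset\mathbb S$ of nonnegative functions is *admissible* if the following hold with a constant $m\lesssim1$.

**(A1)** $\sum_j\chi_j=1$. For each $j$ there is a vertex $z_j$ with $\chi_j(z_j)=1$, and $\chi_j$ vanishes at all vertices farther than $m$ from $z_j$.

**(A2)** Suppose $i\ne j$ and there is a simplex on which neither $\chi_i$ nor $\chi_j$ is identically zero. Then there is $\psi_{ij}\in\mathbb U_0$, vanishing at all vertices farther than $m$ from $z_i$, such that

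$$\|\psi_{ij}\|_\infty\le m\,h_{z_i}^{1-n},\qquad(\nabla\cdot\psi_{ij},\chi_l)=\delta_{il}-\delta_{jl}\quad\forall l\in\mathcal J.$$

**Remark 1.** Suppose $\mathcal T$ is the regular refinement of a mesh in which every simplex has an interior vertex. Then the hat functions of that mesh are admissible. If the midpoint $x$ of a coarse edge $z_iz_j$ is interior, take $\psi_{ij}=(z_j-z_i)\varphi_x/\int\varphi_x$. Otherwise take $\psi_{ik}+\psi_{kj}$, where $z_k$ is an interior vertex of a coarse simplex containing the edge. This is the tangential edge construction of [17, 22].

No mesh hierarchy is needed in general. The first step of the next proof is a separator argument of the kind found in [23].

**Lemma 2.** *Every mesh satisfying (H2) has an admissible family.*

*Proof.* **Step 1.** We claim that for each $\varepsilon>0$ there is $N_\varepsilon$ with the following property. Every nonempty vertex set $\mathcal X$ contains a nonempty connected set $K$, with $|K|\le N_\varepsilon$, that is joined to $\mathcal X\setminus K$ by at most $\varepsilon|K|$ edges.

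Fix $L\ge1$ and draw $t$ uniformly from $[0,1)$. Give each vertex the level $\nu=\lfloor t+L^{-1}\log h_z\rfloor$. For each $\nu$, tile $\mathbb R^n$ by a randomly shifted grid of cubes of side $Le^{L(\nu+1-t)}$. A *cell* consists of the vertices of one level that lie in one cube of that level.

For an edge $zz'$ we have $h_z\simeq h_{z'}$, so its ends have different levels with probability $\lesssim1/L$. If the levels agree, then $|z-z'|\le h_z$, and the ends lie in different cubes with probability at most $n/L$. The stars $\omega_z$ of a cell have volume $\gtrsim e^{nL(\nu-t)}$, have bounded overlap, and lie in the tripled cube. Hence a cell has $\lesssim(Le^L)^n$ vertices.

Vertex degrees are bounded, so some realization cuts $\lesssim|\mathcal X|/L$ edges within $\mathcal X$. The connected components of the intersections of $\mathcal X$ with the cells partition $\mathcal X$. One of them, $K$, therefore has $\lesssim|K|/L$ edges to the rest of $\mathcal X$. Taking $L$ large proves the claim.

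**Step 2.** Let $\mathcal Z$ be a maximal set of interior vertices at mutual distance at least 3. Every vertex lies within distance $m_0+2$ of $\mathcal Z$. Let $D$ bound the number of vertices within that distance of any one vertex, and take $\varepsilon=1/D$.

Apply Step 1 repeatedly to the vertices not yet chosen. This gives a partition $K_1,K_2,\dots$ of all vertices. Call $(i,j)$, $i<j$, a *link* if an edge joins $K_i$ to $K_j$. At most $|K_i|/D$ links have first index $i$.

For any index set $\mathcal I$, at least $\sum_{i\in\mathcal I}|K_i|/D$ points of $\mathcal Z$ lie within distance $m_0+2$ of $\bigcup_{i\in\mathcal I}K_i$. By Hall's marriage theorem, each link $(i,j)$ can be assigned its own point $z\in\mathcal Z$ within distance $m_0+2$ of $K_i$.

**Step 3.** For $z\in\mathcal Z$ and each neighbour $y$ of $z$, let $g_y=\int\varphi_y\nabla\varphi_z$. Since

$$\sum_y(y-z)\cdot g_y=\int(x-z)\cdot\nabla\varphi_z=-n\int\varphi_z,$$

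some neighbour $y$ satisfies $|g_y|\gtrsim h_z^{n-1}$.

Label the vertices of $K_i$ by $i$. Then, for each link $(i,j)$ with assigned point $z$, relabel this $y$ by $i$, and relabel $z$ and its other neighbours by $j$. Different links relabel disjoint sets of vertices. Let $\chi_l$ be the sum of the hat functions with label $l$.

On $\omega_z$ we have $\chi_i=\varphi_y$ and $\chi_j=1-\varphi_y$, and all other $\chi_l$ vanish. Hence $\psi_{ij}=\varphi_zg_y/|g_y|^2$ satisfies the identities and the bound in (A2).

If there is only one set, the lemma is trivial. Otherwise every index occurs in a link, so every label survives. The vertices labelled $l$ lie within a bounded distance of $K_l$, which gives (A1).

Finally, if labels $i$ and $j$ meet in a simplex, a path of bounded length joins $K_i$ to $K_j$. The sets it visits form a chain of links, and the signed sum of their fields gives (A2). ∎

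We fix an admissible family from now on.

**Lemma 3.** *There is a linear map $\mathcal F:(H_0^1)^n\to\mathbb U_0$ such that*

$$(\nabla\cdot\mathcal Fw,\chi_j)=(\nabla\cdot w,\chi_j)\quad\forall j,\qquad\|\mathcal Fw\|\lesssim\|w\|,\qquad\|\nabla\mathcal Fw\|\lesssim\|\nabla w\|.$$

*Proof.* Let $e=w-Iw$ and $e_{T,j}=-(e,\nabla\chi_j)_T$ for $T\in\mathcal T$. Then $\sum_je_{T,j}=0$. For each $T$ fix an index $j(T)$ with $\chi_{j(T)}\not\equiv0$ on $T$, and set

$$\mathcal Fw=Iw+\sum_T\sum_{j\ne j(T)}e_{T,j}\,\psi_{j,j(T)},$$

omitting the terms with $\chi_j\equiv0$ on $T$. By (A2),

$$(\nabla\cdot(\mathcal Fw-Iw),\chi_l)=\sum_Te_{T,l}=(\nabla\cdot e,\chi_l).$$

With $h_T=\operatorname{diam}T$ we have $|e_{T,j}|\lesssim h_T^{n/2-1}\|e\|_T$ and $\|\psi_{j,j(T)}\|+h_T\|\nabla\psi_{j,j(T)}\|\lesssim h_T^{1-n/2}$. The supports have bounded overlap. Hence $\|\mathcal Fw-Iw\|\lesssim\|e\|$ and $\|\nabla(\mathcal Fw-Iw)\|\lesssim\|e/h\|$. The bounds for $I$ complete the proof. ∎

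### 4.2 Definition and properties of the penalty

Put

$$\rho=d+h,\qquad\sigma=\xi+\kappa^{-1}\rho^{-2},\qquad\|\phi\|_\sigma^2=\kappa^{-1}\|\nabla\phi\|^2+(\sigma\phi,\phi).$$

If $\Gamma_p=\emptyset$, we read $1/\rho=0$ and $\nabla\rho=0$. The weight $\sigma$ is positive and Lipschitz, and it varies by a bounded factor on each patch.

Let $\mathcal J_0$ be the set of $j$ with $\chi_j=0$ on $\Gamma_p$. Let $\Pi$ be the $L^2$ projection onto $\mathbb Q$, and let $\mathbb Q_z$ consist of the functions of $\mathbb Q$ supported in $\omega_z$. For $f\in L^2(\Omega)$ define

$$\|f\|_*^2=\sup_{q\in\mathbb Q}\frac{(f,q)^2}{c(q,q)},\qquad r_1(f)=\sum_z\sup_{q\in\mathbb Q_z}\frac{(f,q)^2}{c(q,q)},\qquad r_2(f)=\sum_{j\in\mathcal J_0}\frac{(f,\Pi\chi_j)^2}{(\sigma\chi_j,\chi_j)}.$$

The penalty is $r=r_1+r_2$. It is a sum of local quadratic forms.

If $s\in\mathbb S$ vanishes on $\Gamma_p$, then for $q\in\mathbb Q$ and $w\in\mathbb U_0$,

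$$|\Pi s|_f\lesssim\|\nabla s\|,\qquad\|(q-\Pi s)/h\|\lesssim\|(q-s)/h\|,\qquad(\nabla\cdot w,\Pi s)=(\nabla\cdot w,s).\tag{7}$$

Indeed, $\Pi s=s$ when $\ell\ge1$. When $\ell=0$, $\Pi$ is the elementwise mean and $\nabla\cdot w\in\mathbb Q$.

Choose a simplex $T_j\ni z_j$ of $\mathcal T$. Let $\eta_j$ be the linear polynomial on $T_j$, extended by zero, such that $(\eta_j,s)=s(z_j)$ for $s\in\mathbb S$. Then $\|\eta_j\|\|\chi_j\|\lesssim1$. Define

$$J\phi=\sum_{j\in\mathcal J_0}(\eta_j,\phi)\chi_j .$$

By (A1), $J\chi_j=\chi_j$ for $j\in\mathcal J_0$.

**Lemma 4.** *We have $\|J\phi\|\lesssim\|\phi\|$ on $L^2(\Omega)$. For $\phi\in H^1(\Omega)$,*

$$c(\Pi J\phi,\Pi J\phi)+\kappa^{-1}\|(\phi-J\phi)/h\|^2\lesssim\|\phi\|_\sigma^2.$$

*Proof.* Let $\omega_T$ be a patch containing $T\in\mathcal T$ and all $T_j$ with $\chi_j\not\equiv0$ on $T$. Then $\|J\phi\|_T\lesssim\|\phi\|_{\omega_T}$.

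If all these $j$ belong to $\mathcal J_0$, then $J$ reproduces constants on $T$. The inverse and Poincaré inequalities give

$$\|\nabla J\phi\|_T+\|(\phi-J\phi)/h\|_T\lesssim\|\nabla\phi\|_{\omega_T}.$$

Otherwise $\rho\simeq h$ on $\omega_T$, and the left side is $\lesssim\|\phi/\rho\|_{\omega_T}$. Sum over $T$ and use (7). ∎

**Lemma 5.** *For $f\in L^2(\Omega)$ and $w\in\mathbb U_0$,*

$$r_1(f)\lesssim\|f\|_*^2\lesssim r(f),\qquad\|\nabla\cdot w\|_*^2\lesssim\kappa\|w\|^2.$$

*Proof.* Elementwise integration by parts and the inverse trace inequality give $(\nabla\cdot w,q)\lesssim\|w\|\,|q|_f$. This proves the last estimate.

Let $q_z\in\mathbb Q_z$ represent $f$ with respect to $c$. By bounded overlap,

$$r_1(f)=\sum_zc(q_z,q_z)=\Big(f,\sum_zq_z\Big)\lesssim\|f\|_*\,r_1(f)^{1/2},$$

which proves the first estimate.

For the remaining one, take $q\in\mathbb Q$ and $\tilde q$ as in (5). Hardy's inequality gives $\|\tilde q\|_\sigma^2\lesssim c(q,q)$. Put $e=q-\Pi J\tilde q$. By (5), (7) and Lemma 4,

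$$c(e,e)+\kappa^{-1}\|e/h\|^2\lesssim c(q,q).\tag{8}$$

Let $e_z\in\mathbb Q_z$ be the elementwise Lagrange interpolant of $\varphi_ze$ on $\mathcal T_f$, using the barycentre when $\ell=0$. Then $e=\sum_ze_z$.

For $t\in\mathcal T_f$, let $\bar\varphi_t$ be the value of $\varphi_z$ at the barycentre of $t$. Then

$$\|e_z-\bar\varphi_te\|_t\lesssim h_z^{-1}\operatorname{diam}(t)\,\|e\|_t,$$

and $|\bar\varphi_t-\bar\varphi_{t'}|\lesssim h_F/h_z$ across a common face $F$. Inverse inequalities now show that $\sum_zc(e_z,e_z)$ is bounded by a constant times the left side of (8). Hence $(f,e)^2\lesssim r_1(f)\,c(q,q)$.

Finally, the Cauchy–Schwarz inequality gives

$$(f,\Pi J\tilde q)^2\le r_2(f)\sum_{j\in\mathcal J_0}(\eta_j,\tilde q)^2(\sigma\chi_j,\chi_j)\lesssim r_2(f)\,(\sigma\tilde q,\tilde q)\lesssim r_2(f)\,c(q,q).$$

Since $q=e+\Pi J\tilde q$, the proof is complete. ∎

The penalty $r(f)$ can be much larger than $\|f\|_*^2$. The next lemma shows that the excess is removed by the divergence of a piecewise linear field. It takes the place of (1).

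**Lemma 6.** *For every $f\in L^2(\Omega)$ there is $w\in\mathbb U_0$ with*

$$\|\nabla w\|\lesssim\|f\|,\qquad\kappa\|w\|^2+r(f-\nabla\cdot w)\lesssim\|f\|_*^2.$$

*Proof.* Define $f_0\in L^2(\Omega)$ by $(f_0,\zeta)=(f,\Pi J\zeta)$. By Lemma 4,

$$\|f_0\|\lesssim\|f\|,\qquad(f_0,\zeta)\lesssim\|f\|_*\|\zeta\|_\sigma\quad\forall\zeta\in H^1(\Omega).$$

Let $\Lambda=1+\|\nabla\rho\|_\infty^2\lesssim1$, and let $\phi\in H^1(\Omega)$ solve

$$\kappa^{-1}(\nabla\phi,\nabla\zeta)+\Lambda(\sigma\phi,\zeta)=(f_0,\zeta)\qquad\forall\zeta\in H^1(\Omega).\tag{9}$$

Taking $\zeta=\phi$ gives $\|\phi\|_\sigma\lesssim\|f\|_*$.

Next take $\zeta=\sigma\phi$, as in the separation estimates of [24]. The definition of $\sigma$ gives $\kappa^{-1}|\nabla\sigma|^2\le4|\nabla\rho|^2\sigma^3$. Therefore, pointwise,

$$\kappa^{-1}\nabla\phi\cdot\nabla(\sigma\phi)\ge-\frac{|\nabla\sigma|^2}{4\kappa\sigma}\phi^2\ge-|\nabla\rho|^2\sigma^2\phi^2.$$

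By the choice of $\Lambda$, it follows that $\|\sigma\phi\|\le\|f_0\|$.

Set $v=-\kappa^{-1}\nabla\phi$ and $g=\Lambda\sigma\phi$. By (9), $v$ has zero normal trace on $\partial\Omega$ and $\nabla\cdot v=f_0-g$. The two estimates above give

$$\|\nabla\cdot v\|\lesssim\|f\|,\qquad\kappa\|v\|^2+(\sigma^{-1}g,g)\lesssim\|f\|_*^2.$$

Let $\tilde w$ be the field that (4) assigns to $v$, and put $w=\mathcal F\tilde w$. By Lemma 3, $\|\nabla w\|\lesssim\|f\|$ and $\kappa\|w\|^2\lesssim\|f\|_*^2$.

For $j\in\mathcal J_0$ we have $(f,\Pi\chi_j)=(f_0,\chi_j)$, because $J\chi_j=\chi_j$. By (7) and Lemma 3, $(\nabla\cdot w,\Pi\chi_j)=(f_0-g,\chi_j)$. Hence

$$r_2(f-\nabla\cdot w)=\sum_{j\in\mathcal J_0}\frac{(g,\chi_j)^2}{(\sigma\chi_j,\chi_j)}\le\sum_{j\in\mathcal J_0}\int_{\operatorname{supp}\chi_j}\sigma^{-1}g^2\lesssim\|f\|_*^2.$$

Finally, Lemma 5 gives $r_1(f-\nabla\cdot w)\lesssim\|f\|_*^2+\kappa\|w\|^2\lesssim\|f\|_*^2$. ∎

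## 5 The two-field and three-field formulations

### 5.1 Block diagonal preconditioners

Define the quadratic forms

$$a_1(w)=\beta\|\nabla w\|^2+\kappa\|w\|^2\quad\text{on }\mathbb U_0,\qquad a_2(u)=a(u,u)+r(\nabla\cdot u)\quad\text{on }\mathbb U,$$

and the norms

$$\|u\|_{\mathbb U}^2=\min_{w\in\mathbb U_0}\big(a_1(w)+a_2(u-w)\big),\qquad\|v\|_{\mathbb V}^2=\kappa\|v\|^2,\qquad\|q\|_{\mathbb Q}^2=c(q,q).\tag{10}$$

**Theorem 2.** *Assume (H1)–(H4). Then $S^{II}$ and $S^{III}$ are uniformly well-posed under the norms (10). The constants do not depend on $\mu,\lambda,\kappa,\xi$, on the sizes or grading of the meshes, on the ratio of the two mesh sizes, or on the space $\mathbb U$.*

*Proof.* By (3) and Theorem 1 with $Y=C$, it suffices to show that

$$\|u\|_{\mathbb U}^2\simeq a(u,u)+\|\nabla\cdot u\|_*^2\qquad\forall u\in\mathbb U.\tag{11}$$

For any $w\in\mathbb U_0$, (2) and Lemma 5 give

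$$a(w,w)+\|\nabla\cdot w\|_*^2\lesssim a_1(w),\qquad a(u-w,u-w)+\|\nabla\cdot(u-w)\|_*^2\lesssim a_2(u-w).$$

The triangle inequality then shows that the right side of (11) is $\lesssim\|u\|_{\mathbb U}^2$.

Conversely, apply Lemma 6 with $f=\nabla\cdot u$. By (2), the resulting $w$ satisfies

$$\beta\|\nabla w\|^2\lesssim\beta\|\nabla\cdot u\|^2\lesssim a(u,u),$$

and so $a(u-w,u-w)\lesssim a(u,u)$. Lemma 6 also gives

$$\kappa\|w\|^2+r(\nabla\cdot(u-w))\lesssim\|\nabla\cdot u\|_*^2.$$

Adding these bounds proves (11). ∎

#### Matrix form

Let $E_0$ and $E_z$ be the matrices of the inclusions $\mathbb U_0\subset\mathbb U$ and $\mathbb Q_z\subset\mathbb Q$. Let $x_j$ be the coefficient vector of $\Pi\chi_j$. The matrix of $a_2$ is

$$A_2=A_u+B_u^TRB_u,\qquad R=\sum_zE_z(E_z^TC_fE_z)^{-1}E_z^T+\sum_{j\in\mathcal J_0}\frac{x_jx_j^T}{(\sigma\chi_j,\chi_j)}.$$

Let $A_1$ be the matrix of $a_1$. By the additive Schwarz identity, the inverse of the matrix of $\|\cdot\|_{\mathbb U}^2$ is

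$$P_u=E_0A_1^{-1}E_0^T+A_2^{-1}.$$

Theorem 2 therefore says that

$$P_*^{II}=\begin{pmatrix}P_u&\\&C_f^{-1}\end{pmatrix},\qquad P_*^{III}=\begin{pmatrix}P_u&&\\&A_v^{-1}&\\&&C_f^{-1}\end{pmatrix}$$

are uniformly optimal.

The matrix $A_1$ consists of $n$ scalar reaction-diffusion problems. For a finite element space $\mathbb U$ on $\mathcal T$, the matrix $A_2$ couples only basis functions that are a bounded number of layers apart, however fine $\mathcal T_f$ is. Each inverse may be replaced by a spectrally equivalent SPD approximation.

### 5.2 Augmented preconditioners on quasi-uniform meshes

Let $\mathcal T_f=\mathcal T$ be quasi-uniform with mesh size $\bar h$. Assume that some $u^*\in\mathbb U$ satisfies

$$(\nabla\cdot u^*,1)=1,\qquad\|\nabla u^*\|\lesssim1.\tag{12}$$

This holds for Lagrange elements with a traction boundary once $\bar h$ is small. Constants may now also depend on the quasi-uniformity and on the bound in (12). For $t\ge0$ put

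$$\gamma=\frac1{\xi+\kappa^{-1}\bar h^{-2}},\qquad X_t=A_u+tB_u^TM^{-1}B_u,\qquad Y_t=C+\frac{M}{\beta+t}.$$

The case $t=0$ gives the preconditioners $P^{II}$ and $P_3^{III}$ of [1].

**Theorem 3.** *Assume (H1)–(H4), that $\mathcal T_f=\mathcal T$ is quasi-uniform, and that (12) holds. If*

$$\beta+t\simeq\beta+\gamma,\tag{13}$$

*then $S^{II}$ and $S^{III}$ are uniformly well-posed under $\operatorname{diag}(X_t,Y_t)$ and $\operatorname{diag}(X_t,A_v,Y_t)$, respectively. In the three-field case, if $B_u^Tq=0$ for some $q\ne0$, then (13) is also necessary.*

*Proof.* By (2), $X_t\simeq A_u+(\beta+t)B_u^TM^{-1}B_u$. For sufficiency we may therefore take $t=\gamma$.

We begin with Verfürth's argument [25]. Write $q=\bar q+q_0$, where $\bar q$ is the mean of $q$. Choose $w\in (H_0^1)^n$ with $\nabla\cdot w=q_0$ and $\|\nabla w\|\lesssim\|q_0\|$. Integrating the second term below by parts and using the trace inequality, we get

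$$\|q_0\|^2=(\nabla\cdot Iw,q)+(\nabla\cdot(w-Iw),q)\lesssim\big(\beta^{1/2}\|q\|_\Sigma+\bar h|q|_f\big)\|q_0\|.$$

Moreover $\bar q=(\nabla\cdot u^*,q)-(\nabla\cdot u^*,q_0)$. Hence $M\lesssim(\beta+\kappa\bar h^2)(\Sigma+C)$. Since also $\xi M\le C$ and $\min\{\kappa\bar h^2,\xi^{-1}\}\le2\gamma$, we obtain

$$M\lesssim(\beta+\gamma)(\Sigma+C).$$

Thus $C\le Y_\gamma\lesssim\Sigma+C$, and Theorem 1 applies with $Y=Y_\gamma$.

The inverse inequality gives $C\lesssim\gamma^{-1}M$, so

$$\gamma M^{-1}\lesssim Y_\gamma^{-1}\le(\beta+\gamma)M^{-1}.$$

Together with (2), this shows $A_u+B_u^TY_\gamma^{-1}B_u\simeq X_\gamma$, which proves sufficiency.

For necessity we use Lemma 1. Testing $Y_t\lesssim\Sigma+C$ with the given $q$ yields $\gamma\lesssim\beta+t$. Next test $X_t\lesssim A_u+B_u^TC^{-1}B_u$ with $u=\varphi_ze$. Here $z$ is an interior vertex and $e$ is a coordinate vector chosen so that $\|\nabla\cdot u\|\simeq\|\nabla u\|$. We have $\nabla\cdot u\in\mathbb Q$, and Lemma 5 gives

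$$\|\nabla\cdot u\|_*^2\lesssim\min\{\xi^{-1},\kappa\bar h^2\}\|\nabla u\|^2.$$

Therefore $t\lesssim\beta+\gamma$. ∎

#### Matrix form

For $P_1$–$RT_0$–$P_0$, the matrix $X_\gamma$ is an ordinary elasticity matrix. Up to spectral equivalence, Theorem 3 then amounts to one substitution in the preconditioner $P_3^{III}$ of [1]:

$$\lambda\ \longmapsto\ \lambda+\frac{\kappa\bar h^2}{1+\xi\kappa\bar h^2}.$$

The system matrix is not changed. For continuous pressures, $M$ may be replaced by its diagonal in $X_\gamma$.

### 5.3 Comparison with preconditioners that keep the elasticity block

Consider $P_1$–$RT_0$–$P_0$ on the unit square, clamped on the bottom and on both vertical sides, and drained on top. The mesh consists of $N\times N$ squares, $N\ge2$, each cut from its upper left to its lower right corner. Since

$$\dim\mathbb U=2N(N-1)<2N^2=\dim\mathbb Q,$$

there is $q\ne0$ with $B_u^Tq=0$.

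Take any preconditioner $\operatorname{diag}(A_u,Z,Y)^{-1}$ with $Y\gtrsim\beta^{-1}M$, such as $P_3^{III}$. Testing with $(u,0,0)$ shows that the preconditioned matrix has an eigenvalue of modulus at least 1. By (6) and $C\lesssim\gamma^{-1}M$, it also has one of modulus $\lesssim\beta/\gamma$. Its condition number is thus $\gtrsim\gamma/\beta$, which is unbounded as $\kappa\to\infty$ and $\xi\to0$.

A different local pressure block cannot restore uniform well-posedness.

**Theorem 4.** *In this example let $\mu=\lambda=1$ and $\xi=\kappa^{-1}$, and fix $L>0$. There are no SPD matrices $Z$ and $Y$, depending arbitrarily on $N$ and $\kappa$, with both of the following properties:*

1. *$Y_{TT'}=0$ whenever the triangles $T$ and $T'$ are farther apart than $L/N$;*
2. *$S^{III}$ is well-posed under $\operatorname{diag}(A_u,Z,Y)$ uniformly in $N$ and $\kappa\ge1$.*

*Proof.* Suppose such matrices exist. By Lemma 1, $\Sigma\lesssim Y\lesssim\Sigma+C$. For fixed $N$, let $\kappa\to\infty$ along a subsequence. We obtain matrices $Y_N\simeq\Sigma_N$ with the same bound on the stencil.

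Rescale the squares to unit size. The entries of $Y_N$ are then uniformly bounded. For a finitely supported pressure $q$ on the infinite mesh, put

$$\Sigma_\infty(q)=\sup_u\frac{(\nabla\cdot u,q)^2}{\|\nabla u\|^2},$$

where $u$ runs over finitely supported continuous piecewise linear fields. Let $q_j$ be the translate of $q$ by $j\in\mathbb Z^2\cap[N/3,2N/3]^2$. We claim that for large $N$,

$$q_j^T\Sigma_Nq_j\simeq\Sigma_\infty(q)\quad\text{for all such }j,$$

with constants independent of $q$. For the lower bound, translate a nearly optimal $u$. For the upper bound, multiply $u\in\mathbb U$ by a cutoff with gradient $O(1/N)$ that equals 1 on $[N/4,3N/4]^2$ and vanishes on the boundary. Then interpolate, and use the Korn and Friedrichs inequalities.

Average the entries of $Y_N$ over these translations and pass to a subsequence along which all averages converge. A unit shift changes each average by $O(1/N)$. The limit is therefore translation invariant, has a bounded stencil, and is equivalent to $\Sigma_\infty$. Its Fourier symbol $y(\theta)$ is a $2\times2$ matrix of trigonometric polynomials.

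With $z_k=e^{i\theta_k}$, the symbols of the divergence and of $\|\nabla u\|^2$ are

$$b=\frac12\begin{pmatrix}z_1-1&z_2-1\\z_2(z_1-1)&z_1(z_2-1)\end{pmatrix},\qquad s=|z_1-1|^2+|z_2-1|^2.$$

Thus $\Sigma_\infty$ has the bounded symbol $bb^*/s$. By density and continuity, $y\simeq bb^*/s$ for $\theta\ne0$. Since $4\det b=(z_1-1)(z_2-1)(z_1-z_2)$, we have near the origin

$$\det y(\theta)\simeq\frac{\theta_1^2\theta_2^2(\theta_1-\theta_2)^2}{|\theta|^4}.$$

The left side is smooth, and the right side is homogeneous of degree two. Hence the quadratic Taylor term of $\det y$ is equivalent to the right side. That quadratic form vanishes on three distinct lines and is not zero, which is impossible. ∎

**Remark 2.** The norms in Corollary 4 of [1] have the form excluded by Theorem 4, with $Y=\kappa^{-1}M$, and the example satisfies the hypotheses of that corollary. In those norms the boundedness of $(\nabla\cdot u,q)$ is lost when $\kappa\gg\max\{\mu,\lambda\}$. Theorem 2 provides a decoupled preconditioner that needs only Darcy-stable flow elements as in (H4).

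## 6 Concluding remarks

Under (H1)–(H4), Stokes stability is not needed to precondition the Biot model robustly with sparse SPD problems on single fields. The displacement block becomes a sum of two inverses. On a single quasi-uniform mesh satisfying (12), one augmented elasticity problem suffices.

The pressure norm in (10) does not control $\|p\|$ uniformly. By Lemma 1, no admissible block diagonal norm can do so in the three-field case when spurious modes are present.

We have not constructed an optimal-order solver for $A_2$. This block contains a large divergence penalty, and some difficulty of this kind is inherent: as $\kappa\to\infty$ with $\xi>0$, the Biot system itself reduces to $A_u+\xi^{-1}B_u^TM^{-1}B_u$. Permeability jumps and hexahedral meshes are not covered, and no numerical tests are reported.

## References

1. S. Chen, Q. Hong, J. Xu, K. Yang, Robust block preconditioners for poroelasticity, arXiv preprint, January 2020. Statement numbers refer to this version.
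2. J. B. Haga, H. Osnes, H. P. Langtangen, On the causes of pressure oscillations in low-permeable and low-compressible porous media, Int. J. Numer. Anal. Methods Geomech. 36 (2012).
3. K.-A. Mardal, R. Winther, Preconditioning discretizations of systems of partial differential equations, Numer. Linear Algebra Appl. 18 (2011).
4. Q. Hong, J. Kraus, Parameter-robust stability of classical three-field formulation of Biot's consolidation model, Electron. Trans. Numer. Anal. 48 (2018).
5. K.-A. Mardal, M. E. Rognes, T. B. Thompson, Accurate discretization of poroelasticity without Darcy stability, arXiv:2007.10012.
6. J. J. Lee, K.-A. Mardal, R. Winther, Parameter-robust discretization and preconditioning of Biot's consolidation model, SIAM J. Sci. Comput. 39 (2017).
7. W. M. Boon, M. Kuchta, K.-A. Mardal, R. Ruiz-Baier, Robust preconditioners for perturbed saddle-point problems and conservative discretizations of Biot's equations utilizing total pressure, arXiv:2011.05236.
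8. J. H. Adler, F. J. Gaspar, X. Hu, P. Ohm, C. Rodrigo, L. T. Zikatanov, Robust preconditioners for a new stabilized discretization of the poroelastic equations, SIAM J. Sci. Comput. 42 (2020).
9. L. Wei, L. Zhao, Parameter-robust preconditioners for a stabilized control-volume discretization of Biot's equations, arXiv:2611.01922.
10. W. Zulehner, Nonstandard norms and robust estimates for saddle point problems, SIAM J. Matrix Anal. Appl. 32 (2011).
11. Q. Hong, J. Kraus, M. Lymbery, F. Philo, A new practical framework for the stability analysis of perturbed saddle-point problems and applications, arXiv:2103.09357.
12. O. Axelsson, R. Blaheta, P. Byczanski, Stable discretization of poroelasticity problems and efficient preconditioners for arising saddle point type matrices, Comput. Vis. Sci. 15 (2012).
13. M. Frigo, N. Castelletto, M. Ferronato, A relaxed physical factorization preconditioner for mixed finite element coupled poromechanics, SIAM J. Sci. Comput. 41 (2019).
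14. J. Kim, H. A. Tchelepi, R. Juanes, Stability and convergence of sequential methods for coupled flow and geomechanics: drained and undrained splits, Comput. Methods Appl. Mech. Engrg. 200 (2011).
15. R. Hiptmair, J. Xu, Nodal auxiliary space preconditioning in H(curl) and H(div) spaces, SIAM J. Numer. Anal. 45 (2007).
16. J. Cahouet, J.-P. Chabard, Some fast 3D finite element solvers for the generalized Stokes problem, Int. J. Numer. Methods Fluids 8 (1988).
17. K.-A. Mardal, J. Schöberl, R. Winther, A uniform inf–sup condition with applications to preconditioning, arXiv:1201.1513.
18. T. Rusten, P. S. Vassilevski, R. Winther, Interior penalty preconditioners for mixed finite element approximations of elliptic problems, Math. Comp. 65 (1996).
19. M. Egert, R. Haller-Dintelmann, J. Rehberg, Hardy's inequality for functions vanishing on a part of the boundary, Potential Anal. 43 (2015); arXiv:1405.6167.
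20. G. P. Galdi, An Introduction to the Mathematical Theory of the Navier–Stokes Equations, 2nd ed., Springer, 2011.
21. O. A. Karakashian, F. Pascal, A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems, SIAM J. Numer. Anal. 41 (2003).
22. L. Diening, J. Storn, T. Tscherpel, Fortin operator for the Taylor–Hood element, arXiv:2104.13953.
23. G. L. Miller, S.-H. Teng, W. Thurston, S. A. Vavasis, Geometric separators for finite-element meshes, SIAM J. Sci. Comput. 19 (1998).
24. W. N. Everitt, M. Giertz, Inequalities and separation for Schrödinger type operators in $L_2(\mathbb R^n)$, Proc. Roy. Soc. Edinburgh Sect. A 79 (1978).
25. R. Verfürth, Error estimates for a mixed finite element approximation of the Stokes equations, RAIRO Anal. Numér. 18 (1984).
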